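# Identifying a Clique without Causing a Consensus

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A campaigner wants to decide whether a hidden social network on an even number $n$ of agents is a clique. She can change opinions and observe steps of synchronous majority dynamics. On a clique, every experiment that does not split the opinions exactly in half ends in a consensus, and we ask how much she gains by letting this happen. The optimal number of observations is $\Theta(n^{2/3})$ if she may cause at most one consensus, $\Theta(n^{1/2})$ if she may cause two or three, and $\Theta(\log n)$ if she may cause four or more. The previous bound was $n$. We also determine the trade-off between her two budgets. For a suitable constant $C$, with no consensus and $B\ge Cn\log\log n$ interventions, the optimum is $\Theta(n/B^{1/4}+n^{2/3})$ observations.

## KEYWORDS

Social Networks; Graph Verification; Majority Dynamics; Discrepancy; Coin Weighing.

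## 1 INTRODUCTION

Experiments on a social network change the opinions of its members. Chistikov, Estrada, Paterson and Turrini [7] measure the cost of such experiments with two budgets: the number of diffusion steps observed and the number of opinions changed. Their *Windmill* algorithm decides whether a network of even order $n$ is a clique using $n$ observations and $2n$ interventions.

The Windmill has a further property that neither budget records: on a clique, it keeps the opinions evenly split throughout. Any uneven split would become a consensus in one step. This erases the disagreement in the population, and a campaigner who cannot change half of the opinions at once can never restore it.

In this paper we ask what a consensus is worth. Must a campaigner who avoids consensus be as slow as the Windmill? How much faster can she be if she is allowed one consensus, or two, or ten?

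**Our contribution.** Theorem 1 gives the optimal number of observations, up to constant factors, for every allowance of consensuses. The second and the fourth consensus each give a polynomial saving, and no other changes the order of growth. Theorem 2 gives the trade-off between observations and interventions when consensus is forbidden. Table 1 lists these bounds.

**Table 1: Observations needed to identify an even clique. Here $\varepsilon>0$ is any fixed constant.**

| Consensuses allowed | Interventions | Observations |
|---|---|---|
| 0 (the Windmill [7]) | $2n$ | $n$ |
| 0 or 1 | unlimited | $\Theta(n^{2/3})$ |
| 2 or 3 | unlimited | $\Theta(n^{1/2})$ |
| 4 or more | unlimited | $\Theta(\log n)$ |
| 0 or 1 | $B\ge Cn\log\log n$ | $\Theta(n/B^{1/4}+n^{2/3})$ |
| 0 or 1 | $O_\varepsilon(n)$ | $\Omega(n^{3/4})$ and $O(n^{3/4+\varepsilon})$ |
| 4 or more | $O_\varepsilon(n)$ | $O(n^{\varepsilon})$ |

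Theorem 3 applies these results to a campaigner who can change only $k$ opinions per step. For instance, she needs $\Theta(n^{2/3})$ observations when $k=0.49n$, but only $\Theta(\log n)$ when $k=n/2$.

**Related literature.** We draw on three areas.

*Network inference.* The model comes from [7] and is surveyed in [9]. The follow-up [8] studies PAC learning from random samples, without interventions. We know of no earlier sublinear bound for even cliques, nor of work that counts consensuses. The experiments that identify a clique form a teaching set in the sense of Goldman and Kearns [10]. Here one set must serve all $n$ agents at once.

*Coin weighing.* Our campaigns solve a version of the problem of deciding whether all coins have the same weight, for which Alon and Vu [1] found the asymptotically optimal number of exact weighings. Our weighings have an error that depends on the hidden network. We use the classical doubling strategy for this problem, together with Hadamard weighing designs [11].

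*Discrepancy.* Our lower bounds round a fractional counterexample. They use the linear algebra of Beck and Fiala [4], Spencer's square-root bound [14], and the partial colouring lemma of Lovett and Meka [12]. The fourth-root bound follows the dyadic method used for arithmetic progressions [3, 13].

**Paper structure.** Section 2 turns identification into a system of inequalities. Section 3 proves the lower bounds and Section 4 constructs the campaigns. Section 5 combines them, and Section 6 discusses what remains open.

## 2 PRELIMINARIES AND NOTATION

**Social networks.** A network is a loop-free directed graph on a set $N$ of $n$ agents, where $n$ is even and sufficiently large. An edge $(j,i)$ makes $j$ an *influencer* of $i$. In the *clique*, all edges are present. A *labelling* is a vector $x\in\{-1,1\}^N$ of opinions. In a diffusion step all agents update simultaneously, and an agent changes its opinion exactly when more of its influencers disagree with it than agree.

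For $v\in\mathbb R^N$ and $A\subseteq N$, let $v(A)=\sum_{j\in A}v_j$. We write $\mathbf 1_A$ for the indicator vector of $A$ and $d_H$ for Hamming distance. The *margin* of $x$ is the even integer $M(x)=x(N)$, and $x$ is *balanced* if $M(x)=0$. The clique maps a balanced $x$ to $-x$, and any other labelling to the consensus on its majority opinion [7, Lemma 2].

**Campaigns.** As for the Windmill, the initial labelling is balanced. In each step the campaigner changes some opinions, paying one intervention for each, and then observes one diffusion step. She must decide with certainty whether the network is the clique.

She can stop at the first outcome that the clique would not produce. Her strategy is therefore described by the sequence of labellings she submits when the network is the clique. We call this sequence a *campaign*. It causes one consensus for each unbalanced labelling in it. It *identifies the clique* if no other network gives the same outcomes.

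**Definition 1.** *A* suspect *is a pair $(i,T)$ with $i\in N$ and $\emptyset\ne T\subseteq N\setminus\{i\}$. It* survives *a labelling if deleting the edges from $T$ to $i$ in the clique does not change the next opinion of $i$. A* survivor *of a campaign is a suspect that survives all its labellings.*

For a given suspect we write $t(A)=|A\cap T|$ and $\bar t(A)=|A\setminus T|$.

**Lemma 1.** *A campaign identifies the clique if and only if it has no survivor. The same suspects survive $x$ and $-x$. If $M=M(x)\ge0$, then $(i,T)$ survives $x$ exactly when*

$$
\begin{cases}
x_i\,x(T)\ge 0 & \text{if } M=0,\\
x(T)\le M & \text{if } M>0 \text{ and } x_i=-1,\\
x(T)< M & \text{if } M>0 \text{ and } x_i=1.
\end{cases}\tag{1}
$$

*Proof.* Each agent's update depends on the network only through its own influencers, which gives the first claim. The update rule treats the two opinions symmetrically, which gives the second. Finally, $i$ changes its opinion if and only if $x_i\,x(N\setminus(T\cup\{i\}))<0$, that is, $x_i(M-x(T))\le0$. Comparing with $T=\emptyset$ gives (1). □

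**Remark 1.** The order and the signs of the labellings affect only the cost. With suitable signs, going from a balanced $x$ to a labelling $y$ costs at most $d_H(x,y)$. No step needs more than $n/2$ interventions, since one of $\pm y$ is always within that distance.

**Lemma 2.** *Identifying the clique takes at least $\log_2 n$ observations and $n-2$ interventions.*

*Proof.* By (1), the suspect $(i,\{j\})$ survives every unbalanced labelling and every balanced one with $x_i=x_j$. So any two agents must differ in some labelling, which requires $\log_2 n$ labellings. If three agents are never intervened on, two of them agree initially, and on the clique they agree forever. □

## 3 LOWER BOUNDS ON THE CAMPAIGNER'S BUDGET

To survive the balanced labellings, $T$ must lean towards the opinion of $i$ in each of them. We find a fractional set that does so by a large amount, and then round it. The first step uses bases of maximum volume, also called barycentric spanners [2].

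**Lemma 3.** *Let $\mathcal X$ be a list of $r\ge1$ labellings, let $N_0\subseteq N$, and let $F\ge0$ be an integer with $Fr<|N_0|$. There are $i\in N_0$ and $\gamma\in[-1,1]^N$ with $\gamma_i=0$ and $\langle x,\gamma\rangle=Fx_i$ for all $x\in\mathcal X$.*

*Proof.* Give agent $j$ the vector $v_j=(x_j)_{x\in\mathcal X}\in\mathbb R^r$. Starting from $N_0$, repeat the following $F$ times: among the vectors of the remaining agents, choose a basis of their span with maximum volume, and remove its agents. Some agent $i$ is never removed. By Cramer's rule, $v_i$ has coefficients in $[-1,1]$ in each of the $F$ disjoint bases. Let $\gamma$ be the sum of these coefficient vectors. □

We use the following form of [12, Theorem 4], obtained by rescaling and letting its approximation parameter tend to zero.

**Partial colouring lemma.** *Let $p\in[0,1]^d$, let $v_1,v_2,\ldots\in\mathbb R^d$ be finitely many vectors, and let thresholds $\theta_a\ge0$ satisfy $\sum_a e^{-\theta_a^2/16}\le d/16$. Then some $p'\in[0,1]^d$ has at least $d/2$ coordinates in $\{0,1\}$ and satisfies $|\langle v_a,p'-p\rangle|\le\theta_a\|v_a\|_2$ for all $a$.*

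The *length* of a sequence of vectors is the sum of the Hamming distances between consecutive terms.

**Lemma 4.** *Let $\mathcal X$ be a list of $r\ge1$ labellings. Suppose that all but at most two of them form a sequence of length at most $B$, where $B$ is a positive integer. For every $p\in[0,1]^N$ there is a set $T\subseteq\{j:p_j>0\}$ such that*

$$|x(T)-\langle x,p\rangle|=O\big(\min\{r^{1/2},B^{1/4}\}\big)\quad\text{for all }x\in\mathcal X.$$

*Proof.* Apply the partial colouring lemma repeatedly to the fractional coordinates. Their number $d$ at least halves each time. Once $d<64$, round the rest arbitrarily. We give one choice of thresholds for each bound.

For the first bound, give every $x\in\mathcal X$ the threshold $0$ if $d\ge16r$, and $4\sqrt{\ln(16r/d)}$ otherwise. In the latter case the error is $O(\sqrt{d\ln(16r/d)})=O((dr)^{1/4})$. These errors sum to $O(r^{1/2})$.

For the second bound, restrict the sequence to the $d$ fractional coordinates. Refine it to $y^0,\dots,y^B$, where consecutive terms differ in at most one coordinate. The *increments of level $h$* are the vectors $y^{(a+1)2^h}-y^{a2^h}$. There are at most $B/2^h$ of them, each of norm at most $2\min\{2^h,d\}^{1/2}$. Every $y^s-y^0$ is a sum of increments of distinct levels.

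Let $h_0\ge0$ be least with $2^{h_0}\ge256B/d$. Give threshold $0$ to $y^0$, to the exceptional labellings, and to all increments of level at least $h_0$. Give threshold $8\sqrt j$ to the increments of level $h_0-j$, for $1\le j\le h_0$. These thresholds are admissible because

$$3+\frac d{128}+\frac d{256}\sum_{j\ge1}2^je^{-4j}\le\frac d{16}.$$

If $h_0=0$ there is no error. Otherwise $2^{h_0}<512B/d$, and the error on each labelling is

$$O\Big(\sum_{j\ge1}\sqrt j\,\min\{2^{-j}B/d,\ d\}^{1/2}\Big).$$

This is $O(\sqrt{B/d})$. Since $\min\{u,v\}\le u^{1/4}v^{3/4}$, it is also $O(B^{1/8}d^{1/4})$. Use the former estimate while $d\ge\sqrt B$ and the latter afterwards. Both geometric sums are $O(B^{1/4})$. □

Fix $0<\varepsilon\le1/6$. Call $x$ *narrow* if $0<|M(x)|<\varepsilon n$, and a *landslide* if $|M(x)|\ge\varepsilon n$.

**Proposition 1.** *Suppose a campaign identifies the clique using $B$ interventions, $m$ balanced labellings and any number of landslides.*

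*(a) If it has at most one narrow labelling, then $m=\Omega_\varepsilon(n/B^{1/4}+n^{2/3})$.*

*(b) If it has at most three narrow labellings, then $m=\Omega_\varepsilon(n^{1/2})$.*

*Proof.* Choose signs so that all margins are nonnegative. We can also choose the signs of the balanced labellings so that, in order of time, they form a sequence of length at most $B$. Indeed, each one after the first is reached either from the negation of the previous one, or from a consensus at cost $n/2$.

Let $\mathcal X$ consist of the balanced labellings, the narrow ones, and $\mathbf 1_N$. Its size is $r\le m+4$. In case (a), let $N_0$ be the set of agents that are in the majority of no narrow labelling. In case (b), let it be the set of those in the majority of at most one. In both cases $|N_0|\ge n/8$. For (b), this holds because the majorities have total size at most $3(1+\varepsilon)n/2\le7n/4$.

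Take $i$ and $\gamma$ from Lemma 3 with $F=\lceil n/(8r)\rceil-1$, and put

$$\delta=\varepsilon/4,\qquad \lambda=\delta(F-1),\qquad p=\delta(\mathbf 1_N+\gamma-\mathbf 1_{\{i\}}).$$

Then $p\in[0,1]^N$, $p_i=0$, and $\delta(n/(8r)-2)\le\lambda\le\delta n$. Moreover,

$$\langle x,p\rangle=\delta M(x)+\lambda x_i\quad\text{for all }x\in\mathcal X.\tag{2}$$

Suppose a set $T\not\ni i$ satisfies

$$|x(T)-\langle x,p\rangle|\le\lambda\quad\text{for all }x\in\mathcal X.\tag{3}$$

Taking $x=\mathbf 1_N$ gives $\delta n\le|T|\le3\delta n<\varepsilon n$. So $(i,T)$ is a suspect that survives all landslides. By (1) and (2), it also survives every balanced labelling and every narrow labelling with $x_i=-1$.

(a) Here (3) would produce a survivor. Lemma 4 therefore forces $\lambda\le C_1\min\{r^{1/2},B^{1/4}\}$ for an absolute constant $C_1$. Hence $n/r=O_\varepsilon(\min\{r^{1/2},B^{1/4}\})$, which gives the claim.

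(b) It suffices to show $\lambda<r$, so suppose $\lambda\ge r$. Let $q$ be a vertex of the nonempty polytope

$$\{q\in[0,1]^N:\ q_i=0,\ \langle x,q\rangle=\langle x,p\rangle\text{ for all }x\in\mathcal X\}.$$

It has at most $r$ fractional coordinates. Every set $T$ with $\Delta:=\|\mathbf 1_T-q\|_1\le\lambda$ satisfies (3). So if $i$ is in no narrow majority, any rounding of $q$ gives a survivor.

Otherwise, let $x^*$ be the narrow labelling with $x^*_i=1$. Round $q_j$ down where $x^*_j=1$ and up where $x^*_j=-1$. The resulting set $T$ has $\Delta\le r\le\lambda$ and

$$x^*(T)=\delta M(x^*)+\lambda-\Delta.$$

While $\Delta\le\lambda-1$, add to $T$ a new agent from the minority of $x^*$. One exists because $|T|<\varepsilon n$. Each addition increases $\Delta$ by one and preserves the displayed identity. At the end $\lambda-1<\Delta\le\lambda$. Thus (3) holds and $x^*(T)<\delta M(x^*)+1\le M(x^*)$. So $(i,T)$ is a survivor, a contradiction. □

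**Remark 2.** The proof explains the thresholds in Table 1. The bound depends on whether some agent belongs to no narrow majority, or to only one. It takes two narrow majorities to cover every agent once, and four to cover every agent twice.

## 4 UPPER BOUNDS ON THE CAMPAIGNER'S BUDGET

### 4.1 Identifying a clique with four consensuses

To *anchor* a balanced labelling $\sigma$ at an agent $j$ with $\sigma_j=-1$, the campaigner submits $\sigma$ and $\sigma+2\mathbf 1_{\{j\}}$. This causes one consensus. A *swap* $(A,D)$ of $\sigma$ is the balanced labelling $\sigma-2\mathbf 1_A+2\mathbf 1_D$, where $|A|=|D|$ and $\sigma$ equals $1$ on $A$ and $-1$ on $D$.

**Lemma 5.** *Suppose a campaign anchors $\sigma$ at $j$, and let $(i,T)$ be a survivor with $\sigma_i=1$. Then $j\notin T$ and $0\le\sigma(T)\le1$. Every submitted swap $(A,D)$ of $\sigma$ with $i\notin A$ gives $t(A)\le t(D)$.*

*Proof.* By (1), $\sigma(T)\ge0$ and $\sigma(T)+2t(\{j\})<2$. The swap gives $2t(A)-2t(D)\le\sigma(T)\le1$, and the left side is even. □

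**Proposition 2.** *For every integer $2\le q\le n$, the clique can be identified with four consensuses, $O(q\log_q n)$ observations and $O(n\log_q n)$ interventions.*

*Proof.* Split $N$ into ordered sets $Q_0,\dots,Q_3$, with $|Q_0|=|Q_2|=\lfloor n/4\rfloor$ and $|Q_1|=|Q_3|=\lceil n/4\rceil$. Read indices modulo 4. Let $\sigma^a$ equal $1$ exactly on $Q_a\cup Q_{a+1}$, and anchor it at the first agent of $Q_{a+3}$. We describe swaps that exclude survivors with $i\in Q_0$. Rotating the indices handles the other three sets.

Call a set *clean* if it is disjoint from $T$. Lemma 5 applies to both $\sigma^0$ and $\sigma^3$, and shows that the first agent of $Q_3$ is clean. Suppose the first $s$ agents of $Q_3$ are clean, and let $s'=\min\{2s,|Q_1|\}$. Two swaps of $\sigma^0$ show that the first $s'$ agents of $Q_1$ are clean. One swap of $\sigma^3$ then shows the same for $Q_3$. So $O(\log n)$ swaps, of total size $O(n)$, show that $Q_1\cup Q_3$ is clean.

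Number $Q_0$ from zero in base $q$, using $\lceil\log_q|Q_0|\rceil$ digits. For each position and each digit, let $A$ be the set of agents with that digit in that position. Since $|A|\le|Q_0|-1\le|Q_3|$, we can swap $A$ with a subset of $Q_3$ in $\sigma^0$. The sets $A$ that miss $i$ are clean, and they cover $Q_0\setminus\{i\}$. Finally, $0\le\sigma^0(T)=-t(Q_2)$, so $T=\emptyset$, a contradiction.

Submit the swaps of each anchor consecutively. Their cost is then at most a constant times their total size, which is $O(n\log_q n)$. □

### 4.2 Weighing with balanced labellings

Without anchors, comparisons are no longer exact. We next build approximate comparisons whose errors are all bounded by a single quantity $\beta$.

A *test* is a vector $\xi\in\{-1,0,1\}^N$ with $\xi(N)=0$.

**Lemma 6.** *For any sequence of $m$ tests of length $\Lambda$, there is a campaign of $2m$ balanced labellings and $O(n+\Lambda)$ interventions whose survivors satisfy $\xi_i\,\xi(T)\ge0$ for every test $\xi$ in the sequence.*

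*Proof.* A test $\xi$ has an even number of zeros. Let $\phi$ assign signs with sum zero to those positions and vanish elsewhere. Submit $\xi+\phi$ and $\xi-\phi$. If $\xi_i\ne0$, adding their inequalities (1) gives the claim. If $\xi_i=0$, it is trivial.

When the test changes in $d$ positions, keep $\phi$ on the remaining zeros and extend it arbitrarily to the new ones. At most $d/2$ sign changes restore sum zero. Submit all the vectors $\xi+\phi$ in order, and then all the vectors $\xi-\phi$. □

Split $N$ into halves $H$ and $H'$, and fix a bijection between them. Write $A'$ for the image of $A\subseteq H$. Let $\nu$ be the power of two in $(n/8,n/4]$, and choose disjoint sets $P,Y\subseteq H$ of size $\nu$. Order $Y$, and let $Y_s$ be its first $s$ agents.

**From now on we consider only survivors with $i\in P$.** Four choices of $P$ cover $H$, and four more cover $H'$ after exchanging the halves. Repeating the construction eight times will therefore suffice.

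Put

$$z=\mathbf 1_P-\mathbf 1_{P'},\qquad\beta=z(T).$$

Our sequences of tests start and end at $z$, so their lengths add under concatenation. To *weigh* a test $y$ supported in $Y$, run the tests $z+y$ and $z-y$. They give

$$|y(T)|\le\beta.\tag{4}$$

We always weigh $\mathbf 1_{Y_s}-\mathbf 1_{Y_{2s}\setminus Y_s}$ for $s=1,2,4,\dots,\nu/2$. This takes $O(\log n)$ tests, of total length $O(n)$. It shows that $\beta\ge0$ and

$$|t(Y_{2s})-2t(Y_s)|\le\beta,\qquad|\bar t(Y_{2s})-2\bar t(Y_s)|\le\beta.\tag{5}$$

Our goal is to force $\beta=0$. The next lemma will show that $T$ contains very little of a long initial segment of $Y$, or nearly all of it. The lemma after it will show that this is impossible when $\beta$ is large.

**Lemma 7.** *Let $4\le g\le s\le\nu$ be powers of two.*

*(a) A sequence of $O(g)$ tests, of length $O(gs)$, ensures that $t(Y_s)$ is within $2\beta^2$ of a multiple of $g$.*

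*(b) If $\sigma=\mathbf 1_H-\mathbf 1_{H'}$ is anchored, then $O(g)$ swaps ensure that $t(Y_s)$ is within $E_0\beta$ of a multiple of $g$. Here $E_0$ is an absolute constant, which we take to be a power of two.*

*Proof.* Split $Y_s$ into equal groups $C_1,\dots,C_g$, and let $t_a=t(C_a)$.

(a) Take a Hadamard matrix of order $g$ whose first row is all ones. Weigh each of its other rows, giving the $a$-th sign to the whole group $C_a$. With $\mu=t(Y_s)/g$, orthogonality and (4) give $\sum_a(t_a-\mu)^2\le\beta^2$.

Let $f=\mu-\lfloor\mu\rfloor$. The integers $u_a=t_a-\lfloor\mu\rfloor$ have mean $f$ and satisfy $u_a^2\ge u_a$. Hence $\sum_a(t_a-\mu)^2\ge gf(1-f)$, and so $g\min\{f,1-f\}\le2\beta^2$.

(b) Let $C_0=H\setminus(P\cup Y_s)$, and submit the swaps $(C_a,C'_a)$ for $0\le a\le g$. By Lemma 5, the numbers $e_a=t(C_a')-t(C_a)$ are nonnegative. Their sum is $\beta-\sigma(T)\le\beta$.

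There is a constant $\eta>0$ such that, for every even $g\ge4$, some cubic graph on $\{1,\dots,g\}$ has at least $\eta|U|$ edges leaving each set $U$ of at most $g/2$ vertices [5]. For each edge $ab$ of such a graph, submit the swaps $(C_a,C_b')$ and $(C_b,C_a')$. They give $|t_a-t_b|\le e_a+e_b$.

Let $\mu$ be an integer median of the $t_a$. Apply the expansion property to the sets $\{a:t_a\ge\mu+h\}$ and $\{a:t_a\le\mu-h\}$, and sum over integers $h\ge1$. This gives

$$|t(Y_s)-g\mu|\le\sum_{a=1}^g|t_a-\mu|\le\frac1\eta\sum_{\text{edges }ab}|t_a-t_b|\le\frac{3\beta}{\eta}.\qquad\square$$

**Lemma 8.** *Let $1\le c<\ell$ be powers of two, and suppose $L=\ell^2/c$ satisfies $8L\le\nu$. A sequence of $O(n/\ell)$ tests, of length $O(n)$, ensures the following.*

*(i) $\beta\le2\ell$.*

*(ii) $t(Y_{8L})\ge4\beta-16(c-1)$ and $\bar t(Y_{8L})\ge4\beta+8$.*

*(iii) If $c=1$ and $\beta=t(Y)=0$, then $t(P)=0$.*

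*Proof.* For $A\subseteq P$ and $R\subseteq Y$ with $|R|=2|A|$, the test $z-2\mathbf 1_A+\mathbf 1_R$ gives

$$2t(A)\ge\beta+t(R)\ \text{ if }i\in A,\qquad 2t(A)\le\beta+t(R)\ \text{ if }i\notin A.\tag{6}$$

Split $P$ into blocks of size $L$. With $q=\ell/c$, split each block into cells of size $c$, indexed by $(u,v)\in\mathbb Z_q^2$. Fixing $u$, $v$ or $u+v$ defines a *row*, a *column* or a *diagonal*. Each has $\ell$ agents. Within a block, any two of different kinds meet in exactly one cell.

Split $Y_{8L}$ into four sets $R_1,\dots,R_4$ of size $2L$. For each $R_h$ and each block, run the test above with $A$ equal to:

- each column;
- each diagonal;
- the complement of each row in the block;
- the whole block.

Take $R$ to be the first $2|A|$ agents of $R_h$. Consecutive tests of the same kind differ in $2\ell$ positions. Each block thus contributes $O(q)$ tests and length $O(L)$, which gives the stated totals.

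Let $V$ and $D$ be the column and the diagonal containing $i$. By (6), $t(V),t(D)\ge\beta/2$, which proves (i).

The cell of $i$ has at most $c-1$ members of $T$. Outside this cell, $V$ and $D$ are disjoint, and they lie in the complement $A$ of the row of $i$. So $t(A)\ge\beta-2(c-1)$. As $i\notin A$, (6) gives $t(R_h)\ge\beta-4(c-1)$. The test for the whole block of $i$ gives $2(L-1)\ge\beta+t(R_h)$, that is, $\bar t(R_h)\ge\beta+2$. Summing over $h$ proves (ii).

If $c=1$, every agent of $P\setminus\{i\}$ lies in a column or diagonal that misses $i$. So (6) proves (iii). □

### 4.3 Reducing the error to zero

A *round* has three parameters $b,c,\ell$. They are powers of two with $1\le c<\ell$ and $1\le b\le2\ell$. Put $E=2b$ when using Lemma 7(a), and $E=E_0$ when using Lemma 7(b). Define

$$L=\ell^2/c,\qquad g=8Eb,\qquad w=16EL,$$

and assume $w\le\nu$. Note that $g\le w$. The round applies Lemma 8, and applies Lemma 7 for every power of two $s$ with $g\le s\le w$.

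**Lemma 9.** *If a survivor of a round has $\beta\le b$, then $\beta=0$ or $\beta<8(c-1)$.*

*Proof.* Suppose $8(c-1)\le\beta\le b$, and let $u(s)=\min\{t(Y_s),\bar t(Y_s)\}$. Lemma 8(ii) gives $u(8L)\ge2\beta$. By (5), $u(2s)-\beta\ge2(u(s)-\beta)$. Therefore

$$u(w)\ge\frac{w}{8L}\,\beta=2E\beta.$$

On the other hand, for each power of two $s\in[g,w]$, Lemma 7 gives an integer $a_s$ with $|t(Y_s)-a_sg|\le E\beta\le g/8$. In particular, $a_g\in\{0,1\}$. For $s<w$, (5) gives

$$|a_{2s}-2a_s|\,g\le\beta+3E\beta\le g/2,$$

so $a_{2s}=2a_s$. Thus $a_wg\in\{0,w\}$ and $u(w)\le E\beta$. The two bounds on $u(w)$ force $\beta=0$. □

As the error shrinks, the weighings get cheaper and each round can make a larger reduction. The following schedule uses this to keep the total number of observations within a constant factor of that of the first round.

**Algorithm 1** (for one set $P$, with powers of two $4\le\rho<K$)

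1. Perform the weighings that give (5).
2. Set $J=\lceil\log_2\log_\rho K\rceil$. For $j=0,\dots,J$, run a round with parameters $b_j,c_j,\ell_j$, where
$$c_j=\max\{1,K/\rho^{2^j}\},\qquad \ell_j=2^{\min\{j,J-j\}}K,\qquad b_0=2K,\qquad b_j=8c_{j-1}\ \ (j\ge1).$$
3. Split $N\setminus(P\cup P'\cup Y)$ into at most five sets of size at most $\nu$. For each such set $A$, run the test $z-\mathbf 1_A+\mathbf 1_{Y_{|A|}}$.

**Proposition 3.** *(a) If $1024K^3\le n$, the clique can be identified with no consensus, $O(n/K+K^2\log\rho)$ observations and $O(nJ+\rho K^4)$ interventions.*

*(b) The clique can be identified with two consensuses and $O(n^{1/2})$ observations.*

*Proof.* Run Algorithm 1 for the eight sets $P$. For (a), use Lemma 7(a). For (b), anchor each of $\pm(\mathbf 1_H-\mathbf 1_{H'})$ once and use Lemma 7(b). In that case take $\rho=4$, and let $K$ be the largest power of two with $256E_0K^2\le n$.

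*The parameters are admissible.* We have $c_j<\ell_j$ and $b_j\le2K\le2\ell_j$. The index $J\ge1$ is the first with $c_J=1$. Thus $c_{J-1}\ge2$, and $c_j\ge4c_{j+1}$ for $j<J-1$. It follows that $c_j\ge4^{J-j}/2$, and so $L_j=\ell_j^2/c_j\le2K^2$. Hence $w\le128K^3$ in (a) and $w\le32E_0K^2$ in (b). Both bounds are at most $n/8<\nu$.

*There is no survivor.* Lemma 8(i) in round $0$ gives $\beta\le b_0$. By Lemma 9 and induction, $\beta\le b_j$ for all $j\le J$. As $c_J=1$, the last round gives $\beta=0$.

Now (5) implies $t(Y_s)=s\,t(Y_1)$ for all powers of two $s\le\nu$. Since $\bar t(Y_{8L_J})>0$ by Lemma 8(ii), we get $t(Y)=0$. Lemma 8(iii) gives $t(P)=0$, and then $t(P')=t(P)-\beta=0$. Step 3 gives $t(A)\le\beta+t(Y)=0$ for each remaining set $A$. So $T=\emptyset$, a contradiction.

*The budgets.* Steps 1 and 3 use $O(\log n)$ tests, of length $O(n)$. The applications of Lemma 8 use $\sum_jO(n/\ell_j)=O(n/K)$ tests, of length $O(nJ)$. For the applications of Lemma 7, note that $L_0=\rho K$ and, for $j\ge1$,

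$$b_j=8K\rho^{-2^{j-1}},\qquad L_j\le4^jK\rho^{2^j}.$$

Round $j$ therefore uses $\log_2(4L_j/b_j)=O(2^j\log\rho)$ values of $s$.

In (a), $g=16b_j^2$ and $w=32b_jL_j$. The number of tests is $O(\sum_j2^jb_j^2\log\rho)=O(K^2\log\rho)$. Their length is

$$O\Big(\sum_jb_j^3L_j\Big)=O\Big(\rho K^4+K^4\sum_{j\ge1}4^j\rho^{-2^{j-1}}\Big)=O(\rho K^4).$$

Lemma 6 now gives (a). In (b), $g=O(b_j)$, so there are $O(\sum_j2^jb_j)=O(K)$ swaps. The total number of observations is $O(n/K+K)=O(n^{1/2})$. □

## 5 IDENTIFYING A CLIQUE UNDER BUDGET CONSTRAINTS

**Theorem 1.** *The least number of observations that identifies an even clique while causing at most $\kappa$ consensuses is*

$$
\begin{cases}
\Theta(n^{2/3}) & \text{if }\kappa\in\{0,1\},\\
\Theta(n^{1/2}) & \text{if }\kappa\in\{2,3\},\\
\Theta(\log n) & \text{if }\kappa\ge4.
\end{cases}
$$

*Proof.* The lower bounds follow from Proposition 1, with $\varepsilon=1/6$, and Lemma 2. For the upper bounds, use Proposition 3(a) with $\rho=4$ and $K=\Theta(n^{1/3})$, Proposition 3(b), and Proposition 2 with $q=2$. □

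**Theorem 2.** *Suppose the allowance is zero or one consensus. There is a constant $C$ such that, with $B\ge Cn\log\log n$ interventions, the least number of observations that identifies an even clique is*

$$\Theta\big(n/B^{1/4}+n^{2/3}\big).$$

*The lower bound holds for every $B$. Moreover, for each fixed $\varepsilon>0$, some campaign with no consensus identifies the clique using $O_\varepsilon(n)$ interventions and $O(n^{3/4+\varepsilon})$ observations.*

*Proof.* The lower bound is Proposition 1(a). For the upper bound, use Proposition 3(a) with $\rho=4$. Let $K$ be the largest power of two not exceeding $\alpha\min\{B^{1/4},n^{1/3}\}$. The cost is $O(n\log\log n+\alpha^4B)$, which is at most $B$ when $\alpha$ is a small constant and $C$ is large. Since $K^2\le n/K$, the number of observations is $O(n/K)$.

For the last claim, assume $\varepsilon<1/2$, and take $K=\Theta(n^{1/(4+\varepsilon)})$ and $\rho=\Theta(K^\varepsilon)$. Then $J=O_\varepsilon(1)$, $\rho K^4=O(n)$, and $n/K+K^2\log\rho=O(n^{3/4+\varepsilon})$. □

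By contrast, Proposition 2 with $q=\lceil n^\varepsilon\rceil$ uses four consensuses, $O_\varepsilon(n)$ interventions and only $O_\varepsilon(n^\varepsilon)$ observations.

The last result places no explicit restriction on consensuses.

**Theorem 3.** *Suppose the campaigner can change at most $k$ opinions per step. If $k\ge n/2$, the least number of observations that identifies an even clique is $\Theta(\log n)$. If $2\le k\le(1/2-\varepsilon)n$ for a fixed $\varepsilon>0$, it is*

$$\Omega_\varepsilon\Big(\frac nk+\frac{n^{4/5}}{k^{1/5}}+n^{2/3}\Big)\quad\text{and}\quad O\Big(\frac{n\log\log n}{k}+\frac{n^{4/5}}{k^{1/5}}+n^{2/3}\Big).$$

*The lower bound is tight whenever $k\le n^{1/4-\varepsilon}$ or $k\ge n^{1/4+\varepsilon}$.*

*Proof.* The case $k\ge n/2$ follows from Theorem 1 and Remark 1.

Let $k\le(1/2-\varepsilon)n$, where we may assume $\varepsilon\le1/6$. After the first consensus, every submitted labelling has $|M|\ge n-2k\ge2\varepsilon n$. So at most one labelling is narrow. A campaign with $m$ observations uses at most $mk$ interventions. Lemma 2 gives $mk\ge n-2$, and Proposition 1(a) gives $m=\Omega_\varepsilon(n/(mk)^{1/4}+n^{2/3})$. Together these prove the lower bound.

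For the upper bound, consider a move of cost $d$ between balanced labellings. Split it into at most $1+2d/k$ steps, each changing equally many opinions of the two kinds and at most $k$ in total. The added observations only negate the current labelling. So a campaign with no consensus, $m$ observations and $B$ interventions can be run in $O(m+B/k)$ steps. Apply this to Proposition 3(a) with $\rho=4$ and $K=\Theta(\min\{(nk)^{1/5},n^{1/3}\})$.

For $k\ge n^{1/4+\varepsilon}$, the first term of the upper bound is negligible. For $k\le n^{1/4-\varepsilon}$, the last campaign in Theorem 2 takes $O_\varepsilon(n/k)$ steps. □

## 6 DISCUSSION

A campaigner can be polynomially faster than the Windmill while keeping the opinions evenly split, even with a linear intervention budget. To reach logarithmically many observations, she must be able to cause a consensus and recover from it. Four consensuses are necessary and sufficient.

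The case $\kappa=0$ of Theorem 1 also has a purely combinatorial form. Take $n$ vectors in $\{-1,1\}^m$ with sum zero. Suppose no nonempty subfamily has its sum in the closed orthant of a vector outside the subfamily. Then the largest possible $n$ is $\Theta(m^{3/2})$. Such families resemble frameproof codes [6], with coalitions of any size that forge words by majority vote.

One gap remains. For intervention budgets between order $n$ and order $n\log\log n$, we have not determined the optimum up to a constant factor. In particular, we do not know whether $O(n)$ interventions and $O(n^{3/4})$ observations suffice without a consensus. The same issue accounts for the gap near $k=n^{1/4}$ in Theorem 3.

Our arguments use the fact that a clique's next state is determined in a simple way by the margin. It would be interesting to know whether similar thresholds occur for networks made of several interacting communities, where a consensus can be local.
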